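\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tc}{\tilde{c}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\BC}{\mathrm{BC}}

\title{Shuffled Histograms via a Few Random Subsets:\\ A Short Proof of the Balcer--Cheu Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcer and Cheu proved that the shuffled model of differential privacy admits histograms whose maximum error does not grow with the number of bins. We give a short, self-contained proof. Every user sends their own value, a few randomly self-selected users also send the elements of a uniformly random subset of the domain, and the analyzer reports the raw counts. No count is off by more than the number of these users, and privacy follows by swapping one message. The same privacy argument, together with one identity, also gives the theorem for the original protocol.
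\end{abstract}

\section{Introduction}

In the \emph{shuffled model} \cite{BEM+17,CSU+19}, an analyzer sees the messages of $n$ users but not who sent them. Users can therefore protect a $d$-bin histogram by mixing dummy messages with their true values. The difficulty is that when the bins receive independent noise, the largest noise grows with $d$.

Balcer and Cheu \cite{BC20} overcame this in several stages. They built a counting protocol that is exact when the count is zero, proved it private using results of \cite{GGK+19} on the binomial distribution, composed $d$ copies of it, and took a union bound over the nonempty bins. Most of these stages serve to manage $d$ independent noise terms, so we ask:

\begin{center}
\textit{Can a single random variable bound the noise in all bins at once?}
\end{center}

\subsection{Our Results}

The theorem we reprove is the following. As in \cite{BC20}, $\log(1/\delta)$ in asymptotic bounds stands for $\ln(2/\delta)$.

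\begin{thm}[{\cite[Theorem 3.2, arXiv version]{BC20}}]\label{thm:main}
Let $\eps,\delta\in(0,1]$ and $n\ge(100/\eps^2)\ln(2/\delta)$. There is a shuffled protocol for $d$-bin histograms such that, for some $\alpha=O(\log(1/\delta)/(\eps^2n))$:
\begin{enumerate}[label=\roman*.,nosep]
\item it is $(2\eps,2\delta)$-differentially private;
\item it has $(\alpha,\beta)$-per-query accuracy whenever $\beta\ge\delta^{25}$;
\item it has $(\alpha,\beta)$-simultaneous accuracy whenever $\beta\ge n\delta^{25}$;
\item no user sends more than $d+1$ messages, and each message has $O(\log d)$ bits.
\end{enumerate}
\end{thm}

The whole proof is in Sections \ref{sec:swap} and \ref{sec:protocol}. All the noise comes from about $\log(1/\delta)/\eps^2$ \emph{volunteers}, who are the same for every bin. A volunteer adds at most one message to a bin, so the number of volunteers bounds every error. The proof needs no counting subprotocol, truncation, composition theorem or union bound, and it never estimates a binomial coefficient. Its only tools are post-processing and Markov's inequality. It also gives a stronger statement: privacy improves to $(\eps,\delta)$, and the factor $n$ in Part~\textit{iii} disappears.

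Section \ref{sec:app} recovers the separation from the local model. Balcer and Cheu state Theorem \ref{thm:main} for one particular protocol, so in Section \ref{sec:original} we also prove all four parts for that protocol. This takes a few more lines.

\subsection{Related Work}

Table \ref{tab:compare} compares the guarantees. Ghazi, Kumar and Manurangsi \cite[Appendix D.1]{GKM21} obtain error $O(\log(n/\delta)/(\eps n))$ with constant probability, which has a better dependence on $\eps$. They use a different counting protocol but keep the stages of \cite{BC20}: composition across bins, zero error on empty bins, and a union bound over the others.

\begin{table}[ht]
\centering
\caption{Guarantees at simultaneous error $O(\log(1/\delta)/(\eps^2n))$. In every row, a user sends at most $d+1$ messages.}
\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
Protocol & Privacy & Failure Prob. & Expected Messages per User & Source\\ \hline
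Balcer--Cheu & $(2\eps,2\delta)$ & $n\delta^{25}$ & $\Theta(d)$ & \cite{BC20}\\
Balcer--Cheu & $(\eps,\delta)$ & $n\delta^{50}$ & $\Theta(d)$ & Theorem \ref{thm:original}\\
Volunteers & $(\eps,\delta)$ & $\delta^{80}$ & $1+O\big(\frac{d}{\eps^2n}\log\frac1\delta\big)$ & Theorem \ref{thm:vol}
\end{tabular}
\end{table}

Noise made of fair coins goes back to \cite{DKM+06}. Having a small random set of users flip the coins is the idea of the bit-sum protocol of Cheu, Smith, Ullman, Zeber and Zhilyaev \cite{CSU+19}, whose histogram protocol draws a fresh set of users for each bin. Luo, Wang and Yi \cite{LWY22}, building on the privacy blanket of \cite{BBGN19}, have each user send their true value and sometimes one uniformly random element. In both cases the error bound grows with $d$. Our contribution is the observation that sharing the volunteers across bins removes this growth. We are not aware of an earlier use of it.

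The principle behind our privacy lemma is known. Comparing counts $(U+1,V)$ with $(U,V+1)$ is the core of the ``clones'' analysis of Feldman, McMillan and Talwar \cite{FMT21}. Related reductions for multi-message protocols appear in \cite{CZ22,WPL+23}, and \cite{LWY22}, following \cite{GGK+19}, reaches a tail event of the same form as ours by computing the output distribution. We replace these reductions and computations with a standard switching argument, and then apply Chernoff's method once.

\section{Preliminaries}

Let $[d]=\{1,\dots,d\}$, where $d\ge2$ (the case $d=1$ is trivial). In a dataset $\vec x\in[d]^n$, user $i$ holds $x_i$. Two datasets are \emph{neighbors} if exactly one user's value differs.

\begin{defn}[Differential Privacy \cite{DMNS06,DKM+06}]
A randomized algorithm $\cM$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\cM(\vec x)\in T]\le e^\eps\Pr[\cM(\vec x\,')\in T]+\delta$ for all neighbors $\vec x,\vec x\,'$ and all sets $T$.
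\end{defn}

Applying a fixed randomized map to the output of $\cM$ preserves this property (\emph{post-processing}).

\begin{defn}[Shuffled Model \cite{BEM+17,CSU+19}]
A \emph{shuffled protocol} is a pair $\cP=(\cR,\cA)$, which may depend on $n$. Each user independently runs the \emph{randomizer} $\cR$ on their value to produce a list of messages. The \emph{analyzer} $\cA$ receives all the messages in one uniformly random order. We call $\cP$ $(\eps,\delta)$-differentially private if the map from $\vec x$ to this shuffled list is.
\end{defn}

Write $c_j=|\{i:x_i=j\}|/n$ for the frequency of $j$, and $\tc_j$ for the analyzer's estimate of it.

\begin{defn}[Accuracy]
A protocol has \emph{$(\alpha,\beta)$-per-query accuracy} if $\Pr[|\tc_j-c_j|>\alpha]\le\beta$ for every dataset and every $j$. It has \emph{$(\alpha,\beta)$-simultaneous accuracy} if $\Pr[\max_j|\tc_j-c_j|>\alpha]\le\beta$ for every dataset.
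\end{defn}

\section{Histograms from a Few Random Subsets}

We first show that a user's value can be hidden among random sets of dummy messages. We then choose the sets so that almost all of them are empty.

\subsection{Privacy by Swapping One Message}\label{sec:swap}

Call a distribution $\bD$ on subsets of $[d]$ \emph{symmetric} if sets of the same size are equally likely. Then
\[
w=\Pr_{Z\sim\bD}[a\in Z,\ b\notin Z]
\]
is the same for all $a\ne b$. Let $\cR_\bD$ be the randomizer that, on input $x$, samples $Z\sim\bD$ and sends $1+|Z|$ messages: the value $x$, and each element of $Z$.

\begin{lem}\label{lem:swap}
Let $\eps,\delta\in(0,1]$. If $\bD$ is symmetric and $nw\ge(20/\eps^2)\ln(2/\delta)$, then any shuffled protocol with randomizer $\cR_\bD$ is $(\eps,\delta)$-differentially private.
\end{lem}

\begin{proof}
Let $\vec x\,'$ be obtained from $\vec x$ by changing one value from $a$ to $b$. Let $\vec Z=(Z_1,\dots,Z_n)$ be the users' sets and $M(\vec x,\vec Z)$ the multiset of all messages. The shuffled list is a random ordering of $M$, so by post-processing it suffices to prove that $M$ is private. Call $Z_i$ an \emph{$a$-set} if it contains $a$ but not $b$, and a \emph{$b$-set} if it contains $b$ but not $a$. Let $U$ and $V$ count the users with $a$-sets and $b$-sets, respectively.

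Suppose we form $\vec Z'$ from $\vec Z$ by replacing $b$ with $a$ in one $b$-set. By symmetry, $\vec Z'$ is exactly as likely as $\vec Z$. The swap also cancels the change in the data: $M(\vec x,\vec Z)=M(\vec x\,',\vec Z')$. Hence, for any set $T$ of multisets and any integers $u\ge0$ and $v\ge1$,
\begin{equation}\label{eq:swap}
v\cdot\Pr[M(\vec x,\vec Z)\in T,\,U=u,\,V=v]
=(u+1)\cdot\Pr[M(\vec x\,',\vec Z)\in T,\,U=u+1,\,V=v-1].
\end{equation}
Indeed, the swap is a probability-preserving bijection from tuples in the left event with one of their $v$ $b$-sets marked, to tuples in the right event with one of their $u+1$ $a$-sets marked.

Divide \eqref{eq:swap} by $v$ and sum over all $(u,v)$ with $u+1\le(1+\eps)v$. The events on the right are disjoint, so
\[
\Pr[M(\vec x,\vec Z)\in T]\le(1+\eps)\Pr[M(\vec x\,',\vec Z)\in T]+\Pr[U+1>(1+\eps)V].
\]

Since $1+\eps\le e^\eps$, it remains to bound the last term by $\delta$. The quantity $U-(1+\eps)V$ is a sum of $n$ independent copies of a variable $X$ that equals $1$ with probability $w$, equals $-(1+\eps)$ with probability $w$, and is $0$ otherwise. Thus $\E X=-\eps w$ and $\E X^2\le5w$. Take $\lambda=\eps/10$. Because $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E e^{\lambda X}\le1-\lambda\eps w+5\lambda^2w=1-\eps^2w/20$. Markov's inequality gives
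\[
\Pr[1+U-(1+\eps)V>0]\le e^{\lambda}\big(\E e^{\lambda X}\big)^n\le2e^{-\eps^2nw/20}\le\delta.\qedhere
\]
\end{proof}

\subsection{The Volunteer Protocol}\label{sec:protocol}

The protocol $\cP^\vol$ appears in Figure \ref{fig:vol}. Its only parameter is the expected number of volunteers,
\[
m=\frac{80}{\eps^2}\ln\frac2\delta.
\]

\begin{figure}[ht]
\caption{The histogram protocol $\cP^\vol=(\cR^\vol,\cA^\vol)$}
\label{fig:vol}
\begin{mdframed}
\textbf{Randomizer} $\cR^\vol(x\in[d])$\textbf{:}
\begin{enumerate}[nosep]
\item Send $x$.
\item With probability $m/n$, \emph{volunteer}: choose one of the $2^d$ subsets of $[d]$ uniformly at random, and send each of its elements as a separate message.
\end{enumerate}
\medskip
\textbf{Analyzer} $\cA^\vol(\vec y\in[d]^*)$\textbf{:}
\begin{enumerate}[nosep]
\item For each $j\in[d]$, output $\tc_j=(\text{number of messages equal to }j)/n$.
\end{enumerate}
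\end{mdframed}
\end{figure}

\begin{thm}\label{thm:vol}
Let $\eps,\delta\in(0,1]$ and $n\ge m$. Then:
\begin{enumerate}[label=\roman*.,nosep]
\item $\cP^\vol$ is $(\eps,\delta)$-differentially private;
\item $\cP^\vol$ has $(3m/n,\delta^{80})$-per-query accuracy;
\item $\cP^\vol$ has $(3m/n,\delta^{80})$-simultaneous accuracy;
\item a user sends at most $d+1$ messages, and $1+dm/(2n)$ in expectation, of $\lceil\log_2d\rceil$ bits each.
\end{enumerate}
\end{thm}

Each part implies the corresponding part of Theorem \ref{thm:main}, and the hypothesis on $n$ is weaker. (For $n<m$, error $3m/n$ is trivially achieved by sending nothing and outputting zeros.) Part \textit{iv} can be read off Figure \ref{fig:vol}.

\begin{proof}[Proof of Part i]
The randomizer is $\cR_\bD$, where $Z\sim\bD$ is a uniformly random subset with probability $m/n$ and is empty otherwise. This distribution is symmetric, and $nw=m/4=(20/\eps^2)\ln(2/\delta)$. Apply Lemma \ref{lem:swap}.
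\end{proof}

\begin{proof}[Proof of Parts ii--iii]
Let $K\sim\Bin(n,m/n)$ be the number of volunteers. Each adds at most one dummy message to each bin, so
\[
0\le\tc_j-c_j\le K/n\qquad\text{for all }j\in[d].
\]
By Markov's inequality and $e^2<8$,
\begin{equation}\label{eq:tail}
\Pr[K>3m]\le8^{-m}\,\E\,2^K=8^{-m}(1+m/n)^n\le(e/8)^m\le e^{-m}.
\end{equation}
Finally, $e^{-m}\le\delta^{80}$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{Applications}\label{sec:app}

Balcer and Cheu separate the shuffled and local models through \emph{support identification}. The users hold independent uniform samples from an unknown set $H\subseteq[d]$ of size $h$, and the analyzer must output $H$ with probability at least $99/100$. Their reduction to histograms works for $\cP^\vol$ as well.

\begin{clm}
For $\eps,\delta\in(0,1]$, an $(\eps,\delta)$-differentially private shuffled protocol solves support identification whenever $n\ge2h(3m+\ln(200h))$.
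\end{clm}

\begin{proof}
Run $\cP^\vol$ and output $\{j:\tc_j>3m/n\}$. By \eqref{eq:tail}, this set lies inside $H$ except with probability $e^{-m}<1/200$. For $j\in H$, we have $\tc_j\ge c_j$ and $nc_j\sim\Bin(n,1/h)$. So $j$ is missed with probability at most
\[
\Pr[nc_j\le3m]\le2^{3m}\,\E\,2^{-nc_j}=2^{3m}\Big(1-\frac1{2h}\Big)^n\le e^{3m-n/(2h)}\le\frac1{200h}.
\]
Summing over $j\in H$, the total failure probability is at most $1/100$.
\end{proof}

The pointer-chasing problem for two permutations of $[\ell]$ is solved by identifying a support of size two \cite{BC20}. Thus $O(\log(1/\delta)/\eps^2)$ users suffice for every $\ell$. In contrast, a non-interactive $\eps$-private local protocol needs $\Omega(\ell/e^\eps)$ users to follow two pointers \cite{JMR19}. This is the unbounded separation of \cite{BC20}.

\section{The Original Protocol}\label{sec:original}

We now prove Theorem \ref{thm:main} for the protocol $\cP^\BC$ of \cite{BC20}, with its parameters unchanged. Let
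\[
\mu=\frac{50}{\eps^2}\ln\frac2\delta,\qquad p=1-\frac\mu n.
\]
Each user sends their own value and, independently for each $j\in[d]$, one extra copy of $j$ with probability $p$. If $N_j$ copies of $j$ arrive, the analyzer outputs $\tc_j=N_j/n-p$ when $N_j>n$, and $\tc_j=0$ otherwise. Unlike $\cP^\vol$, this protocol is exact on empty bins. We use that feature in the same way as \cite{BC20}.

\begin{thm}\label{thm:original}
Let $\eps,\delta\in(0,1]$ and $n\ge2\mu=(100/\eps^2)\ln(2/\delta)$. Then:
\begin{enumerate}[label=\roman*.,nosep]
\item $\cP^\BC$ is $(\eps,\delta)$-differentially private;
\item $\cP^\BC$ has $(3\mu/n,\delta^{50})$-per-query accuracy;
\item $\cP^\BC$ has $(3\mu/n,n\delta^{50})$-simultaneous accuracy;
\item a user sends at most $d+1$ messages, of $\lceil\log_2d\rceil$ bits each.
\end{enumerate}
\end{thm}

Part \textit{iv} is again immediate from the description.

\begin{proof}[Proof of Part i]
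The randomizer is $\cR_\bD$, where $Z\sim\bD$ contains each element independently with probability $p$. This distribution is symmetric. Since $p\ge1/2$, we have $nw=np(1-p)\ge\mu/2=(25/\eps^2)\ln(2/\delta)$. Apply Lemma \ref{lem:swap}.
\end{proof}

\begin{proof}[Proof of Parts ii--iii]
Let $B_j\sim\Bin(n,\mu/n)$ count the users who send no extra copy of $j$. Then $N_j=nc_j+n-B_j$, and the analyzer's rule becomes
\[
n(\tc_j-c_j)=\mu\cdot\mathbf{1}[B_j<nc_j]-\min(B_j,nc_j).
\]
The right side is a difference of two numbers in $[0,\max(\mu,B_j)]$. So an error above $3\mu/n$ requires $B_j>3\mu$. By \eqref{eq:tail} with $\mu$ in place of $m$, this has probability at most $e^{-\mu}\le\delta^{50}$, which proves Part~\textit{ii}. The right side is zero when $c_j=0$, and a union bound over the at most $n$ remaining bins proves Part~\textit{iii}.
\end{proof}

\begin{thebibliography}{DMNS06}

\bibitem[BBGN19]{BBGN19}
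B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
The privacy blanket of the shuffle model.
CRYPTO 2019. arXiv:1903.02837.

\bibitem[BC20]{BC20}
V.~Balcer and A.~Cheu.
Separating local \& shuffled differential privacy via histograms.
ITC 2020. arXiv:1911.06879.

\bibitem[BEM+17]{BEM+17}
A.~Bittau et al.
Prochlo: Strong privacy for analytics in the crowd.
SOSP 2017.

\bibitem[CSU+19]{CSU+19}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling.
EUROCRYPT 2019. arXiv:1808.01394.

\bibitem[CZ22]{CZ22}
A.~Cheu and M.~Zhilyaev.
Differentially private histograms in the shuffle model from fake users.
IEEE S\&P 2022. arXiv:2104.02739.

\bibitem[DKM+06]{DKM+06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation.
EUROCRYPT 2006.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
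Calibrating noise to sensitivity in private data analysis.
TCC 2006.

\bibitem[FMT21]{FMT21}
V.~Feldman, A.~McMillan, and K.~Talwar.
Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling.
FOCS 2021. arXiv:2012.12803.

\bibitem[GGK+19]{GGK+19}
B.~Ghazi, N.~Golowich, R.~Kumar, R.~Pagh, and A.~Velingker.
On the power of multiple anonymous messages.
arXiv:1908.11358, 2019.

\bibitem[GKM21]{GKM21}
B.~Ghazi, R.~Kumar, and P.~Manurangsi.
User-level private learning via correlated sampling.
arXiv:2110.11208, 2021.

\bibitem[JMR20]{JMR19}
M.~Joseph, J.~Mao, and A.~Roth.
Exponential separations in local differential privacy.
SODA 2020.

\bibitem[LWY22]{LWY22}
Q.~Luo, Y.~Wang, and K.~Yi.
Frequency estimation in the shuffle model with almost a single message.
CCS 2022. arXiv:2111.06833.

\bibitem[WPL+23]{WPL+23}
S.~Wang et al.
Privacy amplification via shuffling: Unified, simplified, and tightened.
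arXiv:2304.05007, 2023.

\end{thebibliography}

\end{document}
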